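\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dR}{\mathrm{d}_{\mathrm{R}}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Two-Unicast Two-Hop Finite-Field Network:\\
In Fixed Characteristic, the Generic Gap to the\\
Cut-Set Bound Tends to Half a Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $2\times2\times2$ interference channel over $\FF_{p^m}$ with non-zero coefficients and invertible hops. Hong and Caire achieved the sum-rate $(2m-1)\log p$ when the cross-ratios of both hops have degree $m$ over $\FF_p$. Under the same condition, we show that the sum-capacity is $2m\log p$ if the two cross-ratios are conjugate, and is
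\[
\Big(2m-\frac12+O\Big(\frac{p^3+\log m}{m}\Big)\Big)\log p
\]
otherwise. For fixed $p$ and $m\to\infty$, our bounds determine the whole capacity region of these channels up to an additive error that tends to zero. The achievable scheme is $\FF_p$-linear, and the converse holds for arbitrary codes. We also give bounds for cross-ratios of smaller degree, and for MIMO channels over $\FF_p$ whose cross-ratio matrices have no repeated eigenvalues.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

For a single flow over a linear finite-field network, the cut-set bound is achievable \cite{ADT}. Much less is known for two flows, even in the $2\times2\times2$ interference channel (IC), which has two sources, two relays and two destinations. In the Gaussian model with generic coefficients, aligned interference neutralization attains the cut-set bound in degrees of freedom (DoF) \cite{Gou}, and aligned network diagonalization does the same for $K$ flows \cite{SA}. A DoF result does not say how large the additive gap to that bound is.

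Hong and Caire \cite{HC,HCJ} carried these schemes over to $\FF_{p^m}$ by viewing a scalar link as an $m\times m$ MIMO link over $\FF_p$. Krishnamurthy and Jafar \cite{KJ} found the same viewpoint independently. The main theorem of \cite{HC} achieves the sum-rate $(2m-1)\log p$ when the cross-ratios $\gamma,\gamma'$ of the two hops have degree $m$. This is one ground-field symbol below the cut-set bound. For real MIMO channels with $M$ antennas, Issa, Fong and Avestimehr \cite{IFA} later reached $2M-2/3$ DoF by coding across three relay configurations, and showed that this is optimal within the class of linear MIMO schemes that they consider. For unrestricted codes, the rank-mismatch bound of \cite{SKJ} gives nothing beyond the cut-set bound here, because every link has full rank.

\textbf{Our Contribution:} We show that for generic channels, with $p$ fixed and $m\to\infty$, the gap between the sum-capacity and the cut-set bound tends to half a ground-field symbol. Assume that the coefficients are non-zero, that the hops are invertible, and that $\gamma$ and $\gamma'$ are not conjugate. Let $d$ be the smaller of their degrees. We prove
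\[
\Big(2m-\frac{m}{2d-1/2}\Big)\log p\;\le\;\Csum\;\le\;
\Big(2m-\frac{m}{2d+O(p^3+\log d)}\Big)\log p .
\]
In the setting of \cite{HC}, where $d=m$, the lower bound exceeds $(2m-1)\log p$ for every $m$, and exceeds $(2m-2/3)\log p$ for every $m\ge2$. The upper bound covers non-linear codes of any block length. The two bounds on the gap are asymptotically equal when $d/p^3\to\infty$. They do not meet when $m$ is fixed and $p$ grows. We also bound the capacity region, and we treat MIMO channels over $\FF_p$ whose cross-ratio matrices have no repeated eigenvalues.

The scheme builds on the alignment chains of \cite{Gou,HC} and on the coding across configurations of \cite{IFA}. Its new part is a configuration in which the relays mix $2d-1$ time slots. The converse rests on an entropy inequality for four linear forms in two dependent random variables. Inequalities of this kind go back to the sum-difference problem of Katz and Tao \cite{KT}, and Tao \cite{TaoSD} relates their strength to the arithmetic complexity of the slopes. Four subspaces and their cross-ratio also govern the distributed computation problem of Sun \cite{Sun}. Here we need the exact leading constant in such an inequality. We obtain it by combining the discrete Brascamp--Lieb theorem \cite{Christ,BJ}, the polynomial Freiman--Ruzsa theorem \cite{GGMT1,GGMT2}, and a resampling argument.

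%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MIMO Normal Form over the Ground Field}\label{sec:normal}

In a basis of $\FF_{p^m}$ over $\FF_p$, multiplication by a field element is an $m\times m$ matrix \cite{HC,KJ}. Both networks in this paper therefore have the form
\begin{equation}\label{eq:mimo}
\begin{bmatrix}Y_1\\Y_2\end{bmatrix}=
\begin{bmatrix}\Qm_{11}&\Qm_{12}\\\Qm_{21}&\Qm_{22}\end{bmatrix}
\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad
\begin{bmatrix}Y_3\\Y_4\end{bmatrix}=
\begin{bmatrix}\Qm_{33}&\Qm_{34}\\\Qm_{43}&\Qm_{44}\end{bmatrix}
\begin{bmatrix}X_3\\X_4\end{bmatrix},
\end{equation}
with signals in $\FF_p^m$. For $i=1,2$, source $i$ sends $X_i$, relay $i$ receives $Y_i$ and sends $X_{i+2}$, and destination $i$ receives $Y_{i+2}$. We assume throughout that the eight blocks and the two hop matrices are invertible. Let $\Sm_{ij}$ be the blocks of the inverse of the second-hop matrix. They are inverses of Schur complements, so they are invertible.

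\begin{definition}
The {\em cross-ratio matrices} of the network are
\[
\Gamma=\Qm_{11}^{-1}\Qm_{12}\Qm_{22}^{-1}\Qm_{21},\qquad
\Delta=\Sm_{11}^{-1}\Sm_{12}\Sm_{22}^{-1}\Sm_{21}.
\]
\hfill$\lozenge$
\end{definition}

The following normalization is standard; see \cite{KJ}.

\begin{lemma}\label{lem:normal}
After invertible linear operations at the nodes, (\ref{eq:mimo}) becomes
\begin{equation}\label{eq:normal}
Y_1=X_1+X_2,\quad Y_2=\Gamma X_1+X_2,\qquad
X_3=Y_3+Y_4,\quad X_4=\Delta Y_3+Y_4,
\end{equation}
where $\Gamma$, $\Delta$, $I-\Gamma$ and $I-\Delta$ are invertible.
\end{lemma}
\begin{IEEEproof}
Take $\Qm_{11}^{-1}\Qm_{12}X_2$, $\Qm_{11}^{-1}Y_1$ and $\Qm_{11}^{-1}\Qm_{12}\Qm_{22}^{-1}Y_2$ as the new $X_2$, $Y_1$ and $Y_2$. Treat the inverted second hop in the same way. The hops remain invertible, so $I-\Gamma$ and $I-\Delta$ are invertible.
\end{IEEEproof}

Let $\KK=\FF_{p^e}$. Since the matrices have entries in $\FF_p$, $e$ uses of (\ref{eq:normal}) form one use of the same network with signals in $\KK^m$. This is the symbol extension of \cite[Sec.~IV]{HC}. A scheme that delivers $r$ symbols of $\KK$ per use of the extended network thus has rate $r\log p$, and we may take $\KK$ as large as we wish.

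\begin{definition}
A matrix is {\em $d$-spread} if it is diagonalizable over the algebraic closure and has at least $d$ distinct eigenvalues, all of the same multiplicity. A {\em chain} of length $\ell$ for $\Gamma$ is a sequence $u,\Gamma u,\ldots,\Gamma^{\ell-1}u$. \hfill$\lozenge$
\end{definition}

\begin{lemma}\label{lem:chains}
Let $\Gamma$ be a $d$-spread $N\times N$ matrix, let $\ell_1,\ldots,\ell_s\in\{0,\ldots,d\}$ have sum $N$, and let $M_1,\ldots,M_s$ be invertible matrices. Then the determinant of the $N$ vectors $\Gamma^iM_ju_j$, $1\le j\le s$, $0\le i<\ell_j$, is a non-zero polynomial in the entries of $u_1,\ldots,u_s$.
\end{lemma}
\begin{IEEEproof}
Order an eigenbasis so that the distinct eigenvalues repeat periodically. Then any $d$ consecutive eigenvalues are distinct. Cut the basis into consecutive groups of sizes $\ell_1,\ldots,\ell_s$, and let $M_ju_j$ be the sum of group $j$. In this basis the matrix of the $N$ vectors is block diagonal, with non-singular Vandermonde blocks.
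\end{IEEEproof}

In particular, finitely many such determinants can be made non-zero simultaneously over a large enough $\KK$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Capacity of the Two-Unicast Two-Hop IC over $\FF_{p^m}$}\label{sec:scalar}

Let each $\Qm_{\ell k}$ in (\ref{eq:mimo}) be multiplication by $q_{\ell k}\in\FF_{p^m}^\star$. The coefficients are constant, and every node knows them. Then $\Gamma$ and $\Delta$ are the multiplications by
\begin{equation}\label{eq:cross}
\gamma=\frac{q_{12}q_{21}}{q_{11}q_{22}},\qquad
\gamma'=\frac{q_{34}q_{43}}{q_{33}q_{44}},
\end{equation}
which are the parameters of \cite[Theorem~1]{HC}. The hops are invertible exactly when $\gamma,\gamma'\ne1$.

Source $i$ has a uniform message of rate $R_i$ for destination $i$, and the two messages are independent. Encoders, relay maps and decoders are arbitrary. A rate pair is achievable if the average error probability can be made to vanish as the block length grows. The capacity region is the closure of the set of achievable pairs, and $\Csum$ is the largest value of $R_1+R_2$ on it.

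Write $\mu_\beta$ for the minimal polynomial of $\beta$ over $\FF_p$. Let $c_p$ be the constant in the polynomial Freiman--Ruzsa theorem, which is stated in (\ref{eq:pfr}) below. One may take $c_2=6$ and $c_p=O(p^3)$. Put
\[
b(p,d)=24\log_2 d+24c_p+7 .
\]

\begin{theorem}\label{thm:main}
Consider the $2\times2\times2$ IC over $\FF_{p^m}$ with non-zero coefficients and invertible hops. If $\mu_\gamma=\mu_{\gamma'}$, the capacity region is $[0,m\log p]^2$. If $\mu_\gamma\ne\mu_{\gamma'}$, the following hold with $d=\min\{\deg\mu_\gamma,\deg\mu_{\gamma'}\}$.
\begin{enumerate}
\item The capacity region contains every pair in $[0,m\log p]^2$ with
\[
R_1+R_2\le\Big(2m-\frac{m}{2d-1}\Big)\log p,
\]
and it contains the pair $R_1=R_2=\big(m-\frac{m}{4d-1}\big)\log p$.
\item Every pair in the capacity region lies in $[0,m\log p]^2$ and satisfies
\[
R_1+R_2\le\Big(2m-\frac{m}{2d+b(p,d)}\Big)\log p .
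\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Section~\ref{sec:ach}, and the converse in Section~\ref{sec:conv}.
\end{IEEEproof}

\begin{corollary}\label{cor:half}
In the setting of Theorem~\ref{thm:main}, suppose that $\deg\mu_\gamma=\deg\mu_{\gamma'}=m$ and $\mu_\gamma\ne\mu_{\gamma'}$. Then
\begin{equation}\label{eq:half}
-\frac{1}{8m-2}\;\le\;\frac{\Csum}{\log p}-\Big(2m-\frac12\Big)\;\le\;\frac{b(p,m)}{4m}.
\end{equation}
For fixed $p$, the capacity region is within Hausdorff distance $O(\log(2m)/m)$ of
\[
\big\{(R_1,R_2)\in[0,m\log p]^2:\ R_1+R_2\le(2m-\tfrac12)\log p\big\}.
\]
If $m\ge2$ and the coefficients are independent and uniform on $\FF_{p^m}^\star$, all these hypotheses hold with probability at least $1-(4p^{m/2}+m)/(p^m-1)$.
\end{corollary}
\begin{IEEEproof}
The first two claims follow from Theorem~\ref{thm:main} with $d=m$, because
\[
\frac{2m}{4m-1}=\frac12+\frac1{8m-2},\qquad
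\frac{m}{2m-1}=\frac12+\frac1{4m-2},\qquad
\frac{m}{2m+b}\ge\frac12-\frac{b}{4m}.
\]
For random coefficients, the two elements in (\ref{eq:cross}) are independent and uniform on $\FF_{p^m}^\star$. At most $\sum_{1\le e\le m/2}p^e\le2p^{m/2}$ elements have degree less than $m$, and $\gamma$ has at most $m$ conjugates. An element of degree $m\ge2$ differs from $1$. The union bound gives the last claim.
\end{IEEEproof}

\begin{remark}
For $d=m=1,2,3$, Theorem~\ref{thm:main} achieves the sum-rates $4/3$, $24/7$ and $60/11$, in units of $\log p$. The scheme of \cite{HC} gives $1$, $3$ and $5$, and the formula $2m-2/3$ of \cite{IFA} gives $4/3$, $10/3$ and $16/3$. The exact capacity at a given finite $m$ remains open in the non-conjugate case. We have not tried to optimize the numerical constants in $b(p,d)$. \hfill$\lozenge$
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:main}: Achievable scheme}\label{sec:ach}

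If $\mu_\gamma=\mu_{\gamma'}$, some field automorphism $\tau$ maps $\gamma$ to $\gamma'$, so that $\tau\Gamma=\Delta\tau$. When both relays apply $\tau$, (\ref{eq:normal}) gives $Y_3=\tau X_1$ and $Y_4=\tau X_2$. This meets the trivial bounds $R_i\le m\log p$.

In general, the eigenvalues of multiplication by $\beta$ are the conjugates of $\beta$, each with multiplicity $m/\deg\mu_\beta$, and the map is diagonalizable. So $\Gamma$ and $\Delta$ are $d$-spread. Part 1 then follows from the next proposition by symbol extension and time sharing.

\begin{proposition}\label{prop:ach}
Consider (\ref{eq:normal}) over a finite field, with $d$-spread $m\times m$ matrices $\Gamma,\Delta$ that have no eigenvalue $0$ or $1$. Over a large enough finite extension $\KK$, zero-error linear schemes achieve the following pairs, in symbols of $\KK$ per use:
\[
\Big(m,\ m-\frac m{2d-1}\Big),\qquad\Big(m-\frac m{2d-1},\ m\Big),\qquad
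\Big(m-\frac m{4d-1},\ m-\frac m{4d-1}\Big).
\]
\end{proposition}

The relays process blocks of fixed length with a delay of one block, which costs no rate over many blocks. In a block of $n$ uses, put $N=nm$ and write $\Gamma,\Delta$ also for $I_n\otimes\Gamma$, $I_n\otimes\Delta$. These matrices are again $d$-spread. The pair of relay observations lies in
\[
\KK^{2N}=\Sc_1\oplus\Sc_2,\qquad \Sc_1=\{(x,\Gamma x)\},\quad\Sc_2=\{(x,x)\},
\]
and source $i$ chooses its component in $\Sc_i$.

\subsubsection{Relaying operations}

For $u\in\KK^N$, define {\em vertices}
\[
v_{2i}=(0,\Gamma^iu),\qquad v_{2i+1}=(\Gamma^iu,0).
\]
A {\em path} with seed $u$ consists of the vertices whose indices lie in a given interval. Its {\em edges} are the sums of consecutive vertices. An edge $v_{2i+1}+v_{2i+2}$ lies in $\Sc_1$ and is called a 1-edge. An edge $v_{2i}+v_{2i+1}$ lies in $\Sc_2$ and is called a 2-edge. We use four kinds of paths:
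\begin{center}
\begin{tabular}{c|c|c|c|c|c}
kind & indices & odd vertices & even vertices & 1-edges & 2-edges\\\hline
I & $[0,2d-1]$ & $d$ & $d$ & $d-1$ & $d$\\
II & $[1,2d]$ & $d$ & $d$ & $d$ & $d-1$\\
III & $[0,2d-2]$ & $d-1$ & $d$ & $d-1$ & $d-1$\\
IV & $[1,2d-1]$ & $d$ & $d-1$ & $d-1$ & $d-1$
\end{tabular}
\end{center}
They are arranged in three blocks:
\begin{itemize}
\item Block 1 has $d$ uses and $m$ paths of kind I.
\item Block 2 has $d$ uses and $m$ paths of kind II.
\item Block 3 has $2d-1$ uses, $m$ paths of kind III and $m$ paths of kind IV.
\end{itemize}
In each block there are $N$ odd vertices, and they form chains of length at most $d$. By Lemma~\ref{lem:chains}, for generic seeds they are a basis of the receive space of relay 1. In the same way, the even vertices are a basis for relay 2.

Give each path a second seed $w$, and define vertices $v'_j$ from $\Delta$ and $w$ by the same formulas. For generic second seeds these are bases of the two transmit spaces. Let $T$ be the linear bijection that sends each $v_j$ to the corresponding $v'_j$. It acts separately on the two halves of $\KK^{2N}$, so the relays can send $(X_3,X_4)=T(Y_1,Y_2)$. Put
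\[
\Sc_1'=T^{-1}\{(y,\Delta y)\},\qquad\Sc_2'=T^{-1}\{(y,y)\}.
\]
By (\ref{eq:normal}), $Y_3$ is a linear function of $(Y_1,Y_2)$ with kernel $\Sc_2'$, and $Y_4$ is one with kernel $\Sc_1'$.

Let $\Ec_i$ be the span of the $i$-edges. The edges are linearly independent, and $\Ec_i\subseteq\Sc_i\cap\Sc_i'$. Since $\Sc_1\cap\Sc_2=\Sc_1'\cap\Sc_2'=0$,
\begin{equation}\label{eq:edges}
\Sc_i\cap(\Ec_1+\Ec_2)=\Sc_i'\cap(\Ec_1+\Ec_2)=\Ec_i .
\end{equation}
The quotient $\Omega=\KK^{2N}/(\Ec_1+\Ec_2)$ is a direct sum of lines, one for each path. A bar will denote the image of a subspace in $\Omega$. By (\ref{eq:edges}), both $\bar\Sc_i$ and $\bar\Sc_i'$ have dimension $N-\dim\Ec_i$. Counting edges gives:
\begin{itemize}
\item In Block 1, $\dim\Omega=m$, $\bar\Sc_1=\bar\Sc_1'=\Omega$ and $\bar\Sc_2=\bar\Sc_2'=0$.
\item In Block 2, $\dim\Omega=m$, $\bar\Sc_1=\bar\Sc_1'=0$ and $\bar\Sc_2=\bar\Sc_2'=\Omega$.
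\item In Block 3, $\dim\Omega=2m$, and all four subspaces have dimension $m$.
\end{itemize}

\begin{lemma}\label{lem:transversal}
The seeds in Block 3 can be chosen so that $\bar\Sc_i\cap\bar\Sc_j'=0$ for all $i,j\in\{1,2\}$.
\end{lemma}
\begin{IEEEproof}
Write $\Omega=\Omega_{\rm III}\oplus\Omega_{\rm IV}$ according to the kinds of the paths. The maps $\chi_1(y_1,y_2)=y_2-\Gamma y_1$ and $\chi_2(y_1,y_2)=y_2-y_1$ have kernels $\Sc_1$ and $\Sc_2$. Take a path of kind III or IV with seed $u$. Under $\chi_i$, the span of its vertices maps onto the span of a chain of length $d$ that starts at $u$ or $\Gamma u$. The span of its edges maps onto the span of a chain of length $d-1$ that starts at $(I-\Gamma)u$ or $(I-\Gamma)\Gamma u$.

The vertices of the paths of kind III and the edges of the paths of kind IV therefore give chains of total length $md+m(d-1)=N$. By Lemma~\ref{lem:chains}, these span $\KK^N$ for generic seeds. Hence $\bar\Sc_i+\Omega_{\rm III}=\Omega$, and the sum is direct by dimension. The same argument for $\Delta$, with the two kinds exchanged, gives $\bar\Sc_j'\oplus\Omega_{\rm IV}=\Omega$. So there are linear maps $M_i$ and $M_j'$ with
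\[
\bar\Sc_i=\{(M_iy,y):y\in\Omega_{\rm IV}\},\qquad
\bar\Sc_j'=\{(x,M_j'x):x\in\Omega_{\rm III}\}.
\]
Now divide the second seed of every path of kind IV by $\varepsilon\in\KK^\star$. This preserves the bases and replaces $M_j'$ by $\varepsilon M_j'$. The intersection is then trivial exactly when $\det(I-\varepsilon M_iM_j')\ne0$. Each of these four polynomials in $\varepsilon$ has constant term $1$, so at most $4m$ values of $\varepsilon$ are excluded.
\end{IEEEproof}

\subsubsection{Encoding at the sources}

We choose subspaces $\Lc_i\subseteq\bar\Sc_i$ such that
\begin{equation}\label{eq:decodable}
(\Lc_1+\Lc_2)\cap\bar\Sc_j'=0,\qquad j=1,2.
\end{equation}
Source $i$ uses the vectors of $\Sc_i$ whose image lies in $\Lc_i$. It thus sends $\dim\Ec_i+\dim\Lc_i$ symbols.

For the first rate pair, use Block 3 alone, with $\Lc_1=\bar\Sc_1$ and $\Lc_2=0$. Lemma~\ref{lem:transversal} gives (\ref{eq:decodable}). The sources send $N$ and $N-m$ symbols in $2d-1$ uses. For the second pair, take $\Lc_1=0$ and $\Lc_2=\bar\Sc_2$.

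For the third pair, use the direct sum of the three blocks, which we mark by superscripts. Now $N=(4d-1)m$ and $\dim\Ec_i=N-2m$. Choose isomorphisms $\alpha:\bar\Sc_1^{(3)}\to\Omega^{(1)}$ and $\beta:\bar\Sc_2^{(3)}\to\Omega^{(2)}$. In $\Omega^{(1)}\oplus\Omega^{(2)}\oplus\Omega^{(3)}$, set
\[
\Lc_1=\{(\alpha x,0,x):x\in\bar\Sc_1^{(3)}\},\qquad
\Lc_2=\{(0,\beta y,y):y\in\bar\Sc_2^{(3)}\}.
\]
If $(\alpha x,\beta y,x+y)\in\bar\Sc_2'$, then Block 1 forces $x=0$, and Lemma~\ref{lem:transversal} then forces $y=0$. For $\bar\Sc_1'$, Block 2 forces $y=0$, and the lemma forces $x=0$. So (\ref{eq:decodable}) holds, and each source sends $N-m$ symbols in $4d-1$ uses.

\subsubsection{Decoding at the destinations}

Let $z_1\in\Sc_1$ and $z_2\in\Sc_2$ be vectors used by the sources, and suppose that they produce $Y_3=0$. Then $z_1+z_2\in\Sc_2'$. By (\ref{eq:decodable}), the image of $z_1+z_2$ in $\Omega$ is zero. By (\ref{eq:edges}), $z_1+z_2\in\Ec_2\subseteq\Sc_2$, and hence $z_1=0$. By linearity, $Y_3$ determines $z_1$. Symmetrically, $Y_4$ determines $z_2$. This proves Proposition~\ref{prop:ach}.

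%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:main}: Converse}\label{sec:conv}

In this subsection entropies and rates are in base $p$. A variable $U_F$ that is uniform on a subspace $F$ then has entropy $\dim F$. If $f$ is a function of the law of a variable $A$, then $f(A\mid\Theta)$ denotes the average of $f$ over the conditional laws of $A$ given $\Theta$.

Let $G=G_1\oplus G_2$ be a finite-dimensional $\FF_p$-space. Let $t$ be a linear map that preserves $G_1$ and $G_2$, with $t$ and $1-t$ invertible. Suppose that $\mu\in\FF_p[x]$ has degree $d\ge1$ and that
\begin{equation}\label{eq:mu}
\mu(t)\text{ is zero on }G_1\text{ and invertible on }G_2 .
\end{equation}
For a $G$-valued variable $A$ with components $A^{(1)},A^{(2)}$, put $J(A)=I(A^{(1)};A^{(2)})$. For a pair $P=(A_1,A_2)$ of $G$-valued variables, not necessarily independent, put
\[
A_3=A_1+A_2,\qquad A_4=tA_1+A_2,\qquad D(P)=\sum_{i=1}^4H(A_i)-2H(P).
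\]

\begin{proposition}\label{prop:entropy}
Under (\ref{eq:mu}), every pair $P$ satisfies
\[
J(A_1)\le\big(d+12\log_2d+12c_p+3\big)\,D(P).
\]
\end{proposition}

We first deduce the converse from this inequality. We then prove the inequality in three steps: for uniform laws on subspaces, for laws close to a subspace, and in general.

\subsubsection{Reduction to the entropy inequality}

Take a sequence of codes of length $n$ that achieves $(R_1,R_2)$, and put $g=2m-R_1-R_2$. Clearly $R_i\le m$. Any randomness used by the nodes can be fixed, so we take the codes to be deterministic. Let $X_i$ and $Y_i$ now denote whole blocks in $V=(\FF_p^m)^n$. The only property of the relays that we use is that $X_3$ is a function of $Y_1$ and $X_4$ is a function of $Y_2$.

Let $G=V\oplus V$ and $t=\Gamma\oplus\Delta$, acting symbol by symbol. Put
\[
A_1=(X_1,Y_3),\qquad A_2=(X_2,Y_4).
\]
Then (\ref{eq:normal}) says that $A_3=(Y_1,X_3)$ and $A_4=(Y_2,X_4)$. Hence $H(A_3),H(A_4)\le nm$. For $i=1,2$, Fano's inequality gives
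\begin{equation}\label{eq:fano}
H(X_i\mid Y_{i+2})=o(n),\qquad H(X_i)\ge nR_i-o(n).
\end{equation}
It follows that $H(A_1),H(A_2)\le nm+o(n)$. Since $X_1$ and $X_2$ are independent, $H(P)\ge n(R_1+R_2)-o(n)$. Therefore
\begin{equation}\label{eq:Dcode}
D(P)\le2ng+o(n).
\end{equation}
Let $\mu$ be one of $\mu_\gamma,\mu_{\gamma'}$ with degree $d$. As these are distinct monic irreducible polynomials, $\mu(t)$ is zero on one copy of $V$ and invertible on the other. So (\ref{eq:mu}) holds, and
\[
J(A_1)=I(X_1;Y_3)\ge nR_1-o(n)\ge n(m-g)-o(n).
\]
Proposition~\ref{prop:entropy} and (\ref{eq:Dcode}) now give $m-g\le(2d+b(p,d)-1)g$. This is part 2 of Theorem~\ref{thm:main}.

\subsubsection{Uniform laws on subspaces}

Write $I_{ij}=I(A_i;A_j)$, and let $\{i,j,k,l\}=\{1,2,3,4\}$. Any two of the four variables determine $P$, so
\begin{equation}\label{eq:pairs}
D(P)=I_{ij}+I_{kl},\qquad H(A_i)-H(A_j)=I_{il}-I_{jl}.
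\end{equation}
Besides the definitions of $A_3$ and $A_4$, we have $A_3-A_4=(1-t)A_1$ and $A_4-tA_3=(1-t)A_2$. Thus any three of the variables satisfy a relation $A_i=aA_j+a'A_l$, where $a$ and $a'$ are automorphisms of $G$. For every subspace $F\subseteq G$, it follows that
\begin{equation}\label{eq:transport}
\begin{aligned}
H(aA_j\bmod F)&\le H(aA_j\bmod F\mid A_l)+I_{jl}\\
&=H(A_i\bmod F\mid A_l)+I_{jl}\le H(A_i\bmod F)+I_{jl}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:linear}
If $P$ is uniform on a subspace of $G^2$, then $J(A_1)\le d\,D(P)$.
\end{lemma}
\begin{IEEEproof}
The variables $A_1$ and $A_2$ are uniform on subspaces $W$ and $Z$. Apply (\ref{eq:transport}) to $A_2=-tA_1+A_4$ with $F=Z$, and to $A_1=-A_2+A_3$ with $F=W$. This gives
\[
\dim(Z+tW)-\dim Z\le I_{14},\qquad\dim(W+Z)-\dim W\le I_{23}.
\]
By (\ref{eq:pairs}), $\dim(W+tW)\le\dim(W+Z+tW)\le\dim W+D(P)$. Hence adding $t^{i+1}W$ to a space that contains $t^iW$ raises its dimension by at most $D(P)$. Since $W+\mu(t)W\subseteq\sum_{i=0}^dt^iW$,
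\[
\dim(W+\mu(t)W)-\dim W\le d\,D(P).
\]
Let $W^{(1)},W^{(2)}$ be the projections of $W$ to $G_1,G_2$. By (\ref{eq:mu}), $\mu(t)W$ is a subspace of $G_2$ of dimension $\dim W^{(2)}$. Its intersection with $W$ lies in $W\cap G_2$, which has dimension $\dim W-\dim W^{(1)}$. The left side above is therefore at least $\dim W^{(1)}+\dim W^{(2)}-\dim W=J(A_1)$.
\end{IEEEproof}

\subsubsection{Laws close to a subspace}

The entropic Ruzsa distance is
\[
\dR[A;B]=H(\tilde A-\tilde B)-\tfrac12H(A)-\tfrac12H(B),
\]
where $\tilde A,\tilde B$ are independent and have the laws of $A,B$. For a subspace $F\subseteq G$, define
\[
\rho(A,F)=2\dR[A;U_F]=2H(A\bmod F)+\dim F-H(A),\qquad \rho(A)=\min_F\rho(A,F).
\]
The quantity $\rho(A)$ does not change when an automorphism of $G$ is applied to $A$.

\begin{lemma}\label{lem:lipschitz}
For every $A$, $F$ and $P$, and all $i,j$,
\begin{align}
|J(A)-J(U_F)|&\le\rho(A,F),\label{eq:lipJ}\\
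|\rho(A_i)-\rho(A_j)|&\le D(P).\label{eq:lipRho}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\xi=H(A\bmod F)$ and $\eta=\xi+\dim F-H(A)$, so that $\rho(A,F)=\xi+\eta$. For a linear map $\pi$, we have
\[
H(\pi A)\le\xi+\dim\pi F,\qquad H(A)\le\xi+H(\pi A)+\dim(F\cap\ker\pi).
\]
Hence $-\eta\le H(\pi A)-\dim\pi F\le\xi$. Add these bounds for the two projections of $G$, and subtract $H(A)-\dim F=\xi-\eta$. The result is (\ref{eq:lipJ}).

For $i\ne j$ and $l\notin\{i,j\}$, (\ref{eq:pairs}) and (\ref{eq:transport}) give
\[
\rho(aA_j,F)-\rho(A_i,F)\le2I_{jl}+I_{il}-I_{jl}.
\]
Minimizing over $F$ yields $\rho(A_j)-\rho(A_i)\le I_{il}+I_{jl}$. By (\ref{eq:pairs}), the average of the right side over the two choices of $l$ is $D(P)$.
\end{IEEEproof}

The next lemma is the entropy form of the Brascamp--Lieb theorem for finite abelian groups, due to Christ \cite{Christ}. We include a proof by convolution of extremizers, the method used in \cite{BJ}.

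\begin{lemma}\label{lem:BL}
Let $\pi_i$ be finitely many linear maps on a finite-dimensional $\FF_p$-space, and let $\lambda_i,\lambda\ge0$. The minimum of $\Phi(P)=\sum_i\lambda_iH(\pi_iP)-\lambda H(P)$ over all laws is attained by the uniform law on a subspace.
\end{lemma}
\begin{IEEEproof}
By compactness, we can choose a minimizer $P$ of largest entropy. Let $P'$ be an independent copy. For every linear $\pi$,
\[
2H(\pi P)=H(\pi(P+P'))+H(\pi P\mid\pi(P+P'))\ge H(\pi(P+P'))+H(\pi P\mid P+P'),
\]
with equality when $\pi$ is the identity. Thus $2\Phi(P)\ge\Phi(P+P')+\Phi(P\mid P+P')$, and $P+P'$ is also a minimizer. By the choice of $P$, we get $H(P+P')\le H(P)=H(P+P'\mid P')$. So $P+P'$ is independent of $P'$. The law of $P$ is then invariant under translation by all differences of points in its support, and hence it is uniform on a coset of their span. Translating this coset to the origin does not change $\Phi$.
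\end{IEEEproof}

\begin{lemma}\label{lem:near}
Every pair $P$ satisfies $J(A_1)\le d\,D(P)+2\rho(A_1)$.
\end{lemma}
\begin{IEEEproof}
Fix $F$ with $\rho(A_1,F)=\rho(A_1)$. As a function of the law of the pair, $d\,D(P)+\rho(A_1,F)$ equals
\[
(d-1)H(A_1)+d\sum_{i=2}^4H(A_i)+2H(A_1\bmod F)-2dH(P)+\dim F .
\]
By Lemma~\ref{lem:BL}, it is minimized by a pair $P^*=(A_1^*,A_2^*)$ that is uniform on a subspace. Using Lemma~\ref{lem:linear}, and then (\ref{eq:lipJ}) twice, we obtain
\[
d\,D(P)+\rho(A_1,F)\ge J(A_1^*)+\rho(A_1^*,F)\ge J(U_F)\ge J(A_1)-\rho(A_1,F).
\]
\end{IEEEproof}

The error term in Lemma~\ref{lem:near} is not multiplied by $d$. This is why a structure theorem with a large constant can still give the exact leading constant.

\subsubsection{General laws}

We use two published results. The polynomial Freiman--Ruzsa theorem (\cite[Theorem~1.8]{GGMT1} for $p=2$, and \cite[Theorem~1.3]{GGMT2} in general) states that for any variables $A,B$ in a finite-dimensional $\FF_p$-space there is a subspace $F$ with
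\begin{equation}\label{eq:pfr}
\dR[A;U_F]\le c_p\,\dR[A;B].
\end{equation}
Here $c_2=6$ and $c_p=O(p^3)$, independently of the dimension. The entropic Balog--Szemer\'edi--Gowers lemma of Tao \cite{TaoEnt}, in the form of \cite[Lemma~A.2]{GGMT1}, states that for any pair $(A_1,A_2)$ with sum $A_3$,
\begin{equation}\label{eq:bsg}
\sum_z\Pr(A_3=z)\,\dR\big[(A_1\mid A_3=z);(A_2\mid A_3=z)\big]\le3I_{12}+2H(A_3)-H(A_1)-H(A_2).
\end{equation}
Write $D=D(P)$. By (\ref{eq:pairs}), the right side of (\ref{eq:bsg}) is $I_{12}+I_{13}+I_{23}\le3D$. Together with (\ref{eq:pfr}), this gives
\begin{equation}\label{eq:start}
\rho(A_1\mid A_3)\le6c_pD .
\end{equation}
Conditioning on $A_3$ thus brings $A_1$ close to a subspace, but it may increase $D$ a great deal. We weaken the conditioning by resampling, until it increases $D$ by at most $2D/d$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:entropy}]
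To {\em resample} a pair along $i$ means to draw a new pair from the law of $P$, conditioned on $A_i$ keeping its current value, and otherwise independently of the past. Let $\Theta_0=A_3$, and obtain $P^0$ by resampling $P$ along $1$. Given $(P^k,\Theta_k)$, choose an independent uniform index $\sigma\in\{1,2,3,4\}$. Obtain $P^{k+1}$ by resampling $P^k$ along $\sigma$, and set $\Theta_{k+1}=(\Theta_k,\sigma)$. Every $P^k$ has the law of $P$, and $P^{k+1}$ is independent of $\sigma$. Write $A_i^k$ for the four forms of $P^k$, and put
\[
x_k=I(P^k;\Theta_k),\qquad D_k=D(P^k\mid\Theta_k),\qquad r_k=\rho(A_1^k\mid\Theta_k).
\]
Since $A_1^0=A_1$, we have $x_0=I_{13}\le D$, and $r_0\le6c_pD$ by (\ref{eq:start}).

Given $\sigma=i$, the variables $\Theta_k$, $A_i^k$, $P^{k+1}$ form a Markov chain, and $A_i^k=A_i^{k+1}$ is a function of $P^{k+1}$. Hence
\[
x_{k+1}=\frac14\sum_{i=1}^4I(A_i^k;\Theta_k)\le x_k .
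\]
By the definition of $D$, it follows that
\begin{equation}\label{eq:Dk}
D_k=D+2x_k-4x_{k+1}\le3D .
\end{equation}
Next apply (\ref{eq:lipRho}) to the conditional laws of $P^{k+1}$ and then to those of $P^k$:
\[
r_{k+1}\le\rho(A_\sigma^{k+1}\mid\Theta_{k+1})+D_{k+1}
=\frac14\sum_{i=1}^4\rho(A_i^k\mid\Theta_k)+D_{k+1}
\le r_k+D_k+D_{k+1}.
\]
With (\ref{eq:Dk}), this yields
\begin{equation}\label{eq:rk}
r_k\le6(c_p+k)D .
\end{equation}
Let $h=\lfloor\log_2d\rfloor+1$, so that $2^h-1\ge d$. By (\ref{eq:Dk}), the following sum telescopes:
\[
\sum_{k=0}^{h-1}2^k(D_k-D)=2x_0-2^{h+1}x_h\le2D .
\]
Therefore some $k\le\log_2d$ satisfies $D_k\le D+2D/d$. Fix this $k$.

The chain rule gives $I(B;B')\le I(B;B'\mid\Theta)+I(B;\Theta)$ for any $B,B',\Theta$. Hence $J(A_1)\le J(A_1^k\mid\Theta_k)+x_k$. Apply Lemma~\ref{lem:near} to each conditional law of $P^k$, average, and use (\ref{eq:rk}). We get
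\[
J(A_1)\le d\,D_k+2r_k+x_k\le(d+2)D+12(c_p+\log_2d)D+D .
\]
This proves Proposition~\ref{prop:entropy}, and with it Theorem~\ref{thm:main}.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Capacity of the Two-Unicast Two-Hop MIMO IC over $\FF_p$}\label{sec:mimo}

We return to (\ref{eq:mimo}) with general blocks, which need not commute. When the cross-ratio matrices have no repeated eigenvalues, the sum-rate $(2m-1)\log p$ is achievable \cite[Sec.~IV]{HC}. Under this hypothesis, the role of the degree is played by the number of eigenvalues that the two hops do not share.

\begin{theorem}\label{thm:mimo}
Consider the $m\times m$ MIMO network (\ref{eq:mimo}) over $\FF_p$ with invertible blocks and hops. Suppose that each of $\Gamma$ and $\Delta$ has $m$ distinct eigenvalues in the algebraic closure of $\FF_p$. Let $d$ be the number of eigenvalues of $\Gamma$ that are not eigenvalues of $\Delta$. If $d=0$, then $\Csum=2m\log p$. If $d\ge1$, then
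\[
\Big(2m-\frac{2d}{4d-1}\Big)\log p\;\le\;\Csum\;\le\;\Big(2m-\frac{d}{2d+b(p,d)}\Big)\log p .
\]
In particular, for fixed $p$ and $d\to\infty$, the gap $2m\log p-\Csum$ tends to $\frac12\log p$, uniformly in $m\ge d$.
\end{theorem}

\begin{IEEEproof}
\textbf{Achievability:} Pass to a large field $\KK$ that contains all the eigenvalues. Use an eigenbasis of $\Gamma$ in the first hop and an eigenbasis of $\Delta$ in the second. For each of the $m-d$ common eigenvalues, both relays forward the corresponding coordinate unchanged. By (\ref{eq:normal}), this delivers one interference-free symbol per use to each destination. If $d\ge1$, the remaining coordinates form a network (\ref{eq:normal}) with $d$-spread $d\times d$ matrices. On it, Proposition~\ref{prop:ach} gives each user a further $d-d/(4d-1)$ symbols per use.

\textbf{Converse:} The case $d=0$ is trivial, so let $d\ge1$. Let $\mu$ be the monic polynomial whose roots are the $d$ unshared eigenvalues of $\Gamma$. This set is invariant under the Frobenius map, so $\mu\in\FF_p[x]$. Since $\Gamma$ is diagonalizable over $\KK$,
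\[
\FF_p^m=\ker\mu(\Gamma)\oplus\operatorname{im}\mu(\Gamma),
\]
with summands of dimensions $d$ and $m-d$. The map $\mu(\Gamma)$ is invertible on the second summand, and $\mu(\Delta)$ is invertible.

Define $G$, $t$, $P$ and $g$ from a code as in Section~\ref{sec:conv}. Then (\ref{eq:fano}) and (\ref{eq:Dcode}) hold as before. Condition (\ref{eq:mu}) holds with
\[
G_1=(\ker\mu(\Gamma))^n\oplus0,\qquad G_2=(\operatorname{im}\mu(\Gamma))^n\oplus V .
\]
The component $A_1^{(1)}$ is a projection of $X_1$ whose kernel has dimension $n(m-d)$, and $A_1^{(2)}$ determines $Y_3$. Hence
\[
J(A_1)\ge H(X_1)-n(m-d)-H(X_1\mid Y_3)\ge n(d-g)-o(n).
\]
Proposition~\ref{prop:entropy} gives $d-g\le(2d+b(p,d)-1)g$, which is the upper bound.
\end{IEEEproof}

\begin{remark}
Apart from the unit $\log p$, the characteristic enters the bounds of Theorems~\ref{thm:main} and~\ref{thm:mimo} only through $c_p$. Any improvement of the constant in (\ref{eq:pfr}) therefore widens the range in which the upper and lower bounds on the gap agree asymptotically. That range is $d/c_p\to\infty$. \hfill$\lozenge$
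\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
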